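# On the exact scope of generalized ω-subdivision in the conical algorithm for concave minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ishihama and Kuno proved that, under generalized ω-subdivision, the gap at the subdivision point has limit inferior zero along every sequence of nested cones. Their constraint set is polyhedral and contains the apex of the cones in its interior. We determine all compact convex constraint sets containing the apex for which this conclusion holds for every bounded level set and every initial cone. They are the sets with an extension property of Hahn–Banach type, and they include all polytopes, however degenerate. For each set without the property, plain ω-subdivision with a positive tolerance runs forever on some concave objective and some initial cone. In dimension at least three, the limit inferior can always be replaced by a limit if and only if no boundary segment issues from the apex. For an interior apex, we also enlarge the class of subdivision points and allow a fixed, sufficiently small error in the bounding problems.

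**Keywords:** Global optimization, concave minimization, conical algorithm, ω-subdivision, degeneracy, extension of linear forms.

## 1 Introduction

Given a continuous quasiconcave function $f:\mathbb R^n\to\mathbb R$, where $n\ge2$, we study the problem

$$\left|\begin{array}{ll}\text{minimize}& f(x)\\ \text{subject to}& x\in D\cap\Lambda_1,\end{array}\right.\tag{1}$$

where $D$ is a convex set containing the origin and $\Lambda_1$ is a simplicial cone. The *conical algorithm*, which goes back to Tuy [15], splits $\Lambda_1$ into subcones and tests each of them by maximizing a linear form. Under *ω-subdivision*, a cone that survives the test is split through the maximizer. For polyhedral $D$, Tuy [16] obtained convergence from a nondegeneracy hypothesis on the cones, which Jaumard and Meyer [4, 5] and Locatelli [10] later removed. Locatelli and Raber [11] proved convergence for the simplicial algorithm of Horst [1].

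Ishihama and Kuno [3] allowed the subdivision point to be anywhere in the smallest face of the cone containing the maximizer. Their main result [3, Theorem 8] says that the gap at this point has limit inferior zero along each nested sequence. Its proof needs a uniform bound on the dual solutions, called pseudo-nondegeneracy, which they derive for polyhedral $D$ with $0\in\operatorname{int}D$. This approach underlies the ω-bisection rule of [8]; see [7, 9] for the simplicial counterparts. Raber [13] studied a modified simplicial rule for nonlinear constraints and approximately solved subproblems. We know of no earlier condition on $D$ that is both necessary and sufficient.

In this paper, we find such conditions for compact convex $D\ni0$. They characterize the sets on which a conclusion holds for *all* objectives with bounded upper level sets and *all* initial cones.

- The conclusion of [3, Theorem 8] holds if and only if $D$ has the *extension property* of Section 3. The same property is equivalent to finite termination under plain ω-subdivision with a positive tolerance, for the algorithm of Section 2 (Theorem 8). No bound on dual solutions is needed, and every polytope has the property.
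- For $n\ge3$, the whole sequence of gaps always tends to zero if and only if $\partial D$ contains no segment issuing from the origin (Theorem 11). This covers the setting of [3].

We also show that, when bounded dual feasible vectors are available, the subdivision point may leave the face prescribed in [3]. It suffices that the reduced cost of the discarded generator be at most $\theta$ times the relative gap for a fixed $\theta<1$, and this fails for $\theta=1$ (Theorem 10 and Example 2). For $0\in\operatorname{int}D$, this leads to a finite algorithm with inexact bounding (Corollary 12).

## 2 Conical Algorithm

Our standing assumptions are that

(a) $D$ is compact and convex, and $0\in D$;

(b) each level set $C_\gamma=\{x\mid f(x)\ge\gamma\}$ is bounded.

If only $D\cap\Lambda_1$ is bounded, as in [3], we can intersect $D$ with a large box. For $\gamma<f(0)$, the set $C=C_\gamma$ is compact and convex with $0\in\operatorname{int}C$. Every such set arises in this way: take for $f$ the negative of its gauge. Below, "every $C$" refers to all these sets. Linear forms are written as row vectors, $e$ is the row of ones, and $\operatorname{con}$ denotes the conical hull.

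**γ-extension**

For $x\ne0$, let $\operatorname{ext}(x)$ be the point where the ray from $0$ through $x$ meets $\partial C$. Each cone is represented as $\Lambda=\operatorname{con}Q$, where $Q=[q_1,\dots,q_n]$ is nonsingular and the generators $q_j$ lie on $\partial C$. The *support* of $x=Q\lambda\in\Lambda$ is $\{j\mid\lambda_j>0\}$.

**Deletion test**

The bounding problem of $\Lambda$ is

$$\left|\begin{array}{ll}\text{maximize}& eQ^{-1}x\\ \text{subject to}& x\in D\cap\Lambda.\end{array}\right.\tag{2}$$

We write $\zeta(\Lambda)$ for its value and $\omega(\Lambda)$ for any maximizer. If $\zeta(\Lambda)\le1$, then $D\cap\Lambda\subset\operatorname{conv}\{0,q_1,\dots,q_n\}\subset C$, and $\Lambda$ is deleted.

**ω-subdivision**

Subdividing $\Lambda$ via a nonzero $x\in\Lambda$ produces one child for each $i$ in the support of $x$, obtained by replacing $q_i$ with $\operatorname{ext}(x)$. The children cover $\Lambda$. The choice $x=\omega(\Lambda)$ is ω-subdivision.

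A *nested sequence* is an infinite sequence of cones $\Lambda_k=\operatorname{con}Q_k$, $Q_k=[q_1^k,\dots,q_n^k]$, for a fixed $C$, in which $\Lambda_{k+1}$ is a child of $\Lambda_k$ via a point $x^k$. Let $i_k$ be the index of the replaced generator, and put

$$c^k=eQ_k^{-1},\qquad \zeta^k=\zeta(\Lambda_k),\qquad \omega^k=\omega(\Lambda_k),\qquad v^k=x^k/(c^kx^k).$$

Let $J_k$ be the support of $\omega^k$, and let $\Lambda_k^+=\operatorname{con}\{q_j^k\mid j\in J_k\}$. A nested sequence is a *generalized ω-sequence* if $\zeta^k>1$ and $x^k\in\Lambda_k^+$ for all $k$. It is an *ω-sequence* if moreover $x^k=\omega^k$. The conclusion of [3, Theorem 8] is

$$\liminf_{k\to\infty}\|\operatorname{ext}(x^k)-v^k\|=0.\tag{3}$$

The point $v^k$ is a convex combination of the generators, so it lies in $C$. Hence

$$\operatorname{ext}(x^k)=(1+\sigma_k)v^k,\qquad \sigma_k=c^k\operatorname{ext}(x^k)-1\ge0 .$$

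We call $\sigma_k$ the *relative gap*.

**Lemma 1.** *Suppose $\|x\|\le R$ on $C$, and let $\kappa=R\|c^1\|$. In every nested sequence,*

$$c^lx\le c^kx\qquad(k\le l,\ x\in\Lambda_l).\tag{4}$$

*Moreover, $\zeta^k$ is nonincreasing, $1\le c^1q_j^k\le\kappa$, $\sigma_k\le\kappa-1$, and*

$$\sigma_k/\|c^1\|\le\|\operatorname{ext}(x^k)-v^k\|\le R\sigma_k.\tag{5}$$

*Proof.* We have $c^kq_j^{k+1}\ge1=c^{k+1}q_j^{k+1}$ for every $j$. This gives (4), and the next three assertions follow from it. Since $c^1v^k\ge c^kv^k=1$ and $v^k\in C$, we have $1/\|c^1\|\le\|v^k\|\le R$, which gives (5). □

**Algorithm description**

We use the customary form with restarts (cf. [2]), so that $\gamma$ is constant during each phase. A tolerance $\varepsilon>0$ is given.

Step 1. (*Initialization*) Set $x^*\leftarrow0$.

Step 2. (*New phase*) Set $\gamma\leftarrow f(x^*)-\varepsilon$ and scale the generators of $\Lambda_1$ onto $\partial C_\gamma$. Set $\mathscr K\leftarrow\emptyset$ and $\mathscr L\leftarrow\{\Lambda_1\}$.

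Step 3. (*Bounding*) Solve (2) for each $\Lambda\in\mathscr L$. If $f(\omega(\Lambda))<f(x^*)-\varepsilon/2$ for one of them, set $x^*\leftarrow\omega(\Lambda)$ and go to Step 2. Otherwise add to $\mathscr K$ those with $\zeta(\Lambda)>1$.

Step 4. (*Branching*) Stop if $\mathscr K=\emptyset$. Otherwise remove any cone from $\mathscr K$, subdivide it, let $\mathscr L$ be the set of its children, and go to Step 3. □

On termination, $x^*$ is ε-optimal for (1). Every level used is at least $\gamma_0=\min_Df-\varepsilon$. By uniform continuity, we can fix $\Delta>0$ such that $|f(x)-f(x')|<\varepsilon/2$ whenever $x,x'\in C_{\gamma_0}$ and $\|x-x'\|<\Delta$.

**Lemma 2.** *If the algorithm does not terminate, it has a last phase. That phase contains a nested sequence of undeleted cones for which every segment $[0,\omega^k]$ is at distance at least $\Delta$ from $\partial C$.*

*Proof.* Each restart lowers $f(x^*)$ by more than $\varepsilon/2$, so there are finitely many phases. König's lemma gives a nested sequence in the last one. By Step 3 and quasiconcavity, $f\ge\gamma+\varepsilon/2$ on $[0,\omega^k]$, whereas $f=\gamma$ on $\partial C$. □

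## 3 Extension Property

**Definition 1.** The set $D$ has the *extension property* if the following holds for every linear subspace $L$ with $\dim L\ge2$. Whenever a linear form $g$ on $L$ has maximum $\zeta>0$ over $D\cap L$, there is a linear form $h$ on $\mathbb R^n$ with $h=g$ on $L$ and $h\le\zeta$ on $D$. □

The corresponding extension problem for nonnegative forms on cones was studied by Mirkil [12].

**Proposition 3.** (i) *If $D=P\cap D'$, where $P$ is a polyhedron and $D'$ is closed and convex with $0\in\operatorname{int}D'$, then $D$ has the extension property. In particular, this holds if $D$ is a polytope or $0\in\operatorname{int}D$.*

(ii) *Let $X\subset\mathbb R^{n-1}$ be nonempty, compact and convex. The pyramid $D=\operatorname{conv}(\{0\}\cup(X\times\{1\}))$ has the extension property if and only if $X$ is a polytope.*

*Proof.* (i) Let $z$ maximize $g$ over $D\cap L$, and extend $g$ arbitrarily to $\mathbb R^n$. The polyhedra $L$ and $P$ have a common point in $\operatorname{int}D'$. Hence the normal cone of $L\cap P\cap D'$ at $z$ is the sum of the three normal cones [14, Theorem 23.8]. Thus $g=g'+h$, where $g'$ vanishes on $L$ and $h$ is normal to $D$ at $z$. This $h$ is the required extension.

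(ii) Sufficiency follows from (i). A compact convex set whose cone of feasible directions is closed at every point is a polytope [6]. So if $X$ is not a polytope, there are $\xi\in X$ and a vector $w$ that lies in the closure of $\operatorname{con}(X-\xi)$ but not in this cone. On the plane $L$ spanned by $(\xi,1)$ and $(w,0)$, define $g(\alpha\xi+\beta w,\alpha)=\alpha+\beta$. Points of $D\cap L$ have $\alpha\le1$ and $\beta\le0$, so the maximum of $g$ is $1$, attained at $(\xi,1)$. An extension $h\le1$ on $D$ would be nonpositive on $(X-\xi)\times\{0\}$, and hence at $(w,0)$. But $g(w,0)=1$. □

Jaumard and Meyer [4, 5] introduced the device of replacing the objective of (2) by a form that supports all of $D$. The next lemma provides such a form, without any bound on its norm.

**Lemma 4.** *Let $D$ have the extension property. Let $q_j$, $j\in B$, be linearly independent, let $\Gamma$ be their conical hull, and let $c$ be a linear form equal to $1$ at each of them. Suppose that $z$ maximizes $c$ over $D\cap\Gamma$ with value $\zeta>0$, and that some $h^0$ satisfies*

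$$h^0z=\max_{x\in D}h^0x=\zeta.\tag{6}$$

*Then there is an $h$ with $h\le\zeta$ on $D$ and $hq_j\ge1$ for all $j\in B$.*

*Proof.* We use induction on $|B|$. If $|B|=1$, take $h=h^0$.

Let $|B|\ge2$ and $L=\operatorname{span}\Gamma$. Separate $D\cap L$ from $\{x\in\Gamma\mid cx>\zeta\}$ within $L$. We obtain a nonzero form $y$ on $L$ and a number $\beta$ such that

$$y\le\beta\ \text{ on }D\cap L,\qquad \zeta\,yq_j\ge\beta\quad(j\in B).$$

Since $0\in D$, we have $\beta\ge0$. If $\beta>0$, put $g=\zeta y/\beta$.

If $\beta=0$, then $B'=\{j\in B\mid yq_j=0\}$ is a proper subset of $B$. It contains the support of $z$, because $yz\le0$. The induction hypothesis gives $h'$ with $h'\le\zeta$ on $D$ and $h'q_j\ge1$ for $j\in B'$. Put $g=h'+sy$ on $L$, with $s>0$ so large that $gq_j\ge1$ for $j\in B\setminus B'$.

In both cases, $g\le\zeta$ on $D\cap L$ and $gq_j\ge1$ for all $j\in B$. Since $gz\ge cz=\zeta$, the maximum of $g$ over $D\cap L$ is $\zeta$. The extension property now gives $h$. □

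## 4 Convergence of the subdivision process

Consider a generalized ω-sequence that violates (3). In the spirit of [10, 11], we distinguish the generators that keep changing from those that do not. Let

$$I=\{j\mid j=i_k\text{ for infinitely many }k\},\qquad B=\{j\notin I\mid j\in J_k\text{ for infinitely many }k\}.$$

The set $I$ is nonempty. By (5), there are $\delta>0$ and $k_0$ such that, for $k\ge k_0$,

$$\sigma_k\ge\delta,\qquad i_k\in I\cap J_k,\qquad J_k\subset I\cup B.\tag{7}$$

For $j\in B$ and $k\ge k_0$, the generator $q_j^k$ is a fixed vector $q_j$. Call a linear form $h$ *admissible* if $hq_j\ge1$ for all $j\in B$. The next lemma does not use the extension property.

**Lemma 5.** *Let $\delta'=\delta/(2\kappa)$. For each admissible $h$ and all sufficiently large $k$,*

$$hq_j^k\ge1+\delta'\quad(j\in I),\qquad h\omega^k>\zeta^k.\tag{8}$$

*Proof.* Put $\psi(q)=(hq-1)/(c^1q)$. For $k\ge k_0$, write $v^k$ as a convex combination $\sum_{j\in J_k}\alpha_jq_j^k$. The new generator $q=(1+\sigma_k)v^k$ satisfies

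$$hq-1=(1+\sigma_k)\sum_{j\in J_k}\alpha_j(hq_j^k-1)+\sigma_k .$$

Dividing by $c^1q$, we obtain

$$\psi(q)=\sum_{j\in J_k}\frac{(1+\sigma_k)\alpha_j\,c^1q_j^k}{c^1q}\,\psi(q_j^k)+\frac{\sigma_k}{c^1q}.$$

The coefficients in this sum are nonnegative and add up to one. Let $m_k=\min\{0,\min_{j\in I}\psi(q_j^k)\}$. Since $\psi(q_j)\ge0$ for $j\in B$, (7) and Lemma 1 give

$$\psi(q)\ge m_k+\delta/\kappa .$$

Thus $m_k$ is nondecreasing and has a limit $m\le0$. Each generator indexed by $I$ is replaced infinitely often, so

$$\liminf_{k\to\infty}\psi(q_j^k)\ge m+\delta/\kappa\qquad(j\in I).$$

It follows that $m\ge\min\{0,m+\delta/\kappa\}$, which forces $m=0$. As $c^1q_j^k\ge1$, the first part of (8) follows.

Finally, $\omega^k$ is a combination of the $q_j^k$, $j\in J_k$, with positive coefficients whose sum is $\zeta^k$. For large $k$, the form $h$ is at least $1$ at all these generators and exceeds $1$ at $q_{i_k}^k$. This proves the second part. □

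**Theorem 6.** *If $D$ has the extension property, then every generalized ω-sequence satisfies* (3).

*Proof.* Suppose not, and use the notation above. We shall find an admissible form that contradicts (8).

First, $|B|\ge2$. Otherwise there is an admissible $h$ with $h\le1$ on $C$: take $h=0$ if $B=\emptyset$, and a supporting form of $C$ at $q_j$, scaled so that $hq_j=1$, if $B=\{j\}$. All generators lie in $C$, so this contradicts (8).

Let $\Gamma=\operatorname{con}\{q_j\mid j\in B\}$ and $c=c^{k_0}$. Let $\zeta$ be the maximum of $c$ over $D\cap\Gamma$, and let $Z$ be the set of maximizers. For $k\ge k_0$ we have $\Gamma\subset\Lambda_k$ and $c^k=c$ on $\operatorname{span}\Gamma$. Hence $\zeta\le\zeta^\infty:=\lim\zeta^k$.

Let $\bar\omega\in D$ be an accumulation point of $\{\omega^k\}$. By (8), $h\bar\omega\ge\zeta^\infty$ for every admissible $h$. If $\bar\omega\notin\Gamma$, some $y$ is nonnegative on $\Gamma$ and negative at $\bar\omega$, and the admissible form $c+sy$ violates this inequality for large $s$. So $\bar\omega\in\Gamma$. Taking $h=c$, we conclude that

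$$\zeta=\zeta^\infty\ge1,\quad\text{and every accumulation point of }\{\omega^k\}\text{ lies in }Z.\tag{9}$$

Next we find $z\in Z$ and $h^0$ satisfying (6). We use a consequence of convexity: if a maximizer of a linear form over the intersection of $D$ with a simplicial cone has support $S$, it also maximizes the form over the intersection of $D$ with the *span* of the generators indexed by $S$. Indeed, it is a local maximizer there.

If some $z\in Z$ has at least two indices in its support, this observation and the extension property give $h^0$.

Otherwise the convex set $Z$ consists of one point $z=\zeta q_i$ with $i\in B$, and $\omega^k\to z$ by (9). Choose $h$ with $hq_i=1$ and $hq_j=1+\delta'$ for $j\in B\setminus\{i\}$. For large $k$ with $i\notin J_k$, Lemma 5 gives $h\omega^k\ge(1+\delta')\zeta$. Since $h\omega^k\to\zeta$, we must have $i\in J_k$ for all large $k$.

Now fix $j\in B\setminus\{i\}$ and let $L=\operatorname{span}\{q_i,q_j\}$. For infinitely many $k$ we have $\{i,j\}\subset J_k$, and the observation gives $c\le\zeta^k$ on $D\cap L$. By (9), the maximum of $c$ over $D\cap L$ is $\zeta$, attained at $z$. The extension property again gives $h^0$.

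Lemma 4 now yields an admissible $h$ with $h\le\zeta$ on $D$. By (8), $\zeta\ge h\omega^k>\zeta^k\ge\zeta$ for large $k$, a contradiction. □

Without the extension property, even the original rule fails.

**Theorem 7.** *Suppose $D$ lacks the extension property, and let $C=\{x\mid\|x\|\le R\}$ with $R$ sufficiently large. There is a cone $\Lambda_1$ from which ω-subdivision generates an ω-sequence with $\zeta^k>2$ and $\sigma_k>1$ for all $k$, whichever maximizers of* (2) *are chosen.*

*Proof.* Take a subspace $L$ of dimension $m\ge2$ and a form $g$ for which Definition 1 fails, scaled so that $\max_{D\cap L}g=1$. Then $m<n$. Extend $g$ arbitrarily to $\mathbb R^n$, let $\pi$ be the orthogonal projection onto $L^\perp$, and put

$$\varphi(u)=\max\{gx\mid x\in D,\ \pi x=u\}\qquad(u\in\pi D).$$

This function is concave, and $\varphi(0)=1$. If $y$ were a supergradient at $0$, then $g-y\pi$ would be an extension bounded by $1$ on $D$. So there is no supergradient at $0$. A concave function that is finite but has no supergradient at a point has directional derivative $+\infty$ toward every relative interior point of its domain [14, Theorem 23.3]. Hence there is a nonzero $w\in\pi D$ with

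$$\lim_{t\downarrow0}\frac{\varphi(tw)-1}{t}=+\infty.\tag{10}$$

Let $F=\{x\in D\cap L\mid gx=1\}$. The set $\{x\in C\cap L\mid gx=1/2\}$ is a ball of dimension $m-1\ge1$, whose center is fixed and whose radius tends to infinity with $R$. Let $q_1,\dots,q_m$ be the vertices of a regular simplex inscribed in it. For large $R$, we have $D\subset C$, and the simplex contains the compact set $F/2$ in its relative interior. Then $F$ lies in the interior of $\Gamma=\operatorname{con}\{q_1,\dots,q_m\}$ relative to $L$. To obtain $\Lambda_1$, add a basis of $L^\perp$ that lies on $\partial C$ and includes $\operatorname{ext}(w)$.

We maintain two properties: the first $m$ generators of $\Lambda_k$ are $q_1,\dots,q_m$, and $w\in\pi\Lambda_k$. The first implies that $c^k=2g$ on $L$.

Choose $u\in\Lambda_k$ with $\pi u=w$, and let $x(t)$ attain $\varphi(tw)$. Along some sequence $t\downarrow0$, the points $x(t)$ converge, and by (10) their limit belongs to $F$. The points $x(t)-tu$ lie in $L$ and have the same limit, so they eventually lie in $\Gamma$. Thus, for small $t$ in this sequence, $x(t)\in D\cap\Lambda_k$ and

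$$c^kx(t)=2\varphi(tw)+t(c^ku-2gu)>2,$$

again by (10). Hence $\zeta^k>2$.

Since $c^k\le2$ on $D\cap\Gamma$, the maximizer $\omega^k=Q_k\lambda$ has $\lambda_j>0$ for some $j>m$. Write $w=\sum_{j>m}\alpha_j\pi q_j^k$ with $\alpha_j\ge0$. Among the indices $j>m$ with $\lambda_j>0$, let $i$ minimize $\alpha_j/\lambda_j$. Then

$$w=\frac{\alpha_i}{\lambda_i}\pi\omega^k+\sum_{j>m,\ j\ne i}\Bigl(\alpha_j-\frac{\alpha_i}{\lambda_i}\lambda_j\Bigr)\pi q_j^k$$

has nonnegative coefficients. So the child in which $q_i^k$ is replaced retains both properties, and we take it as $\Lambda_{k+1}$. Finally, $\omega^k\in C$ gives $1+\sigma_k\ge c^k\omega^k>2$. □

We can now state the main result.

**Theorem 8.** *For a compact convex set $D\ni0$, the following are equivalent.*

(i) *$D$ has the extension property.*

(ii) *For every $C$ and $\Lambda_1$, every generalized ω-sequence satisfies* (3).

(iii) *For every $C$ and $\Lambda_1$, every ω-sequence satisfies* (3).

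(iv) *For every continuous quasiconcave $f$ satisfying* (b), *every $\Lambda_1$ and every $\varepsilon>0$, the algorithm of Section 2 with ω-subdivision terminates.*

*Proof.* Theorem 6 shows that (i) implies (ii), of which (iii) is a special case. In an ω-sequence, $v^k=\omega^k/\zeta^k\in[0,\omega^k]$. Hence (iii) implies (iv) by Lemma 2.

Suppose (i) fails. Take $R$ and $\Lambda_1$ from Theorem 7, with $\|x\|\le R/2$ on $D$, and let

$$f(x)=\varepsilon\min\{0,\ 1-2\|x\|/R\}.$$

This concave function vanishes on $D$. So the algorithm has one phase, with $\gamma=-\varepsilon$ and $C_\gamma=\{x\mid\|x\|\le R\}$. No cone of the sequence in Theorem 7 is deleted, and (iv) fails. □

Theorem 6 also applies to the ω-bisection of [8]. Write $\omega^k/\zeta^k=\sum_{j\in J_k}\lambda_jq_j^k$. For distinct $i,j\in J_k$, let

$$d_{ij}=\|q_i^k-q_j^k\|\,\frac{\min\{\lambda_i,\lambda_j\}}{\lambda_i+\lambda_j}.$$

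The rule takes $x^k=(\lambda_iq_i^k+\lambda_jq_j^k)/(\lambda_i+\lambda_j)$ for a pair maximizing $d_{ij}$.

**Corollary 9.** *If $D$ has the extension property and $f$ is strictly quasiconcave, the algorithm with ω-bisection terminates for every $\varepsilon>0$. In particular, this holds for every polytope $D\ni0$.*

*Proof.* Otherwise take the sequence of Lemma 2, and let $\lambda_i$ be the largest coefficient at step $k$. The coefficients sum to one, so

$$\Delta\le\|\omega^k/\zeta^k-q_i^k\|\le\sum_{j\in J_k\setminus\{i\}}\lambda_j\|q_j^k-q_i^k\|\le(n-1)\max_jd_{ij}.$$

(The first inequality holds at every subdivided cone, so $|J_k|\ge2$ and the rule is well defined.) Thus $v^k=x^k$ is the midpoint of a segment of length $2\Delta/(n-1)$ in $C$. Such midpoints form a compact set, which lies in $\operatorname{int}C$ by strict quasiconcavity. This contradicts Theorem 6. □

By Proposition 3, a pyramid with apex $0$ satisfies (ii)–(iv) of Theorem 8 only when its base is a polytope. The obstruction can be seen directly in the simplicial algorithm [1], which bounds a convex function on a simplex by its affine interpolant at the vertices.

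**Example 1.** Maximize $\|\xi\|^2$ over the unit disc, starting from a circumscribed triangle that is not equilateral. Some side $[a,b]$ has $\|a\|\ne\|b\|$. Let $p$ be its point of tangency.

Consider any triangle with this side whose third vertex is on the same side of the line $ab$ as the disc. It contains an arc of the circle around $p$, and its interpolant has nonzero slope along that arc at $p$. So the maximizer $\omega$ is not $p$, and hence does not lie on $[a,b]$. The child $\operatorname{conv}\{a,b,\omega\}$ is a triangle of the same kind. Along this infinite branch, the upper bound exceeds $1+\|a-p\|\,\|b-p\|$, the value of the interpolant at $p$, although the true maximum is $1$. □

## 5 Convergence of the whole sequence of gaps

We begin with an inequality that places no restriction on the subdivision points. Its proof refines the pairing of steps in [3, Lemma 7].

**Theorem 10.** *Consider any nested sequence and any bounded sequence of forms $h^k$ with $h^kQ_k\ge e$. Let $r_k=h^kq_{i_k}^k-1$ be the reduced cost of the discarded generator. Then*

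$$\limsup_{k\to\infty}\sigma_k\le\limsup_{k\to\infty}r_k.\tag{11}$$

*In particular, if $r_k\le\theta\sigma_k+o(1)$ for a fixed $\theta\in[0,1)$, then*

$$\lim_{k\to\infty}\|\operatorname{ext}(x^k)-v^k\|=0.\tag{12}$$

*Proof.* Let $\|h^k\|\le M$. Choose a subsequence $\{k_t\}$ along which $\sigma_{k_t}\to\limsup\sigma_k$, the index $i_{k_t}=i$ is constant, and $p^t=\operatorname{ext}(x^{k_t})$ converges. Let $l$ be the first step after $k_t$ with $i_l=i$. Then $l\le k_{t+1}$ and $q_i^l=p^t$. By (4), and because $h^l\ge c^l$ on $\Lambda_l$,

$$1+\sigma_{k_{t+1}}=c^{k_{t+1}}p^{t+1}\le c^lp^{t+1}\le h^lp^{t+1}\le1+r_l+M\|p^{t+1}-p^t\|.$$

Letting $t\to\infty$ gives (11). The last assertion follows from (5) and the boundedness of $\sigma_k$. □

**Example 2.** The value $\theta=1$ cannot be allowed, even for a box with $0$ in its interior and optimal dual forms. Let $C$ be the unit ball of $\mathbb R^3$, let $D=[-\frac14,\frac14]^2\times[-\frac14,\frac34]$, and put

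$$q_1,q_2=(\pm\tfrac{\sqrt3}2,0,\tfrac12),\qquad q_3^k=(0,\sin t_k,\cos t_k),\qquad h^k=(0,0,2),$$

where $\frac14=t_1>t_2>\dots>0$. We have $h^kQ_k\ge e$ and $\max_Dh^k=\frac32$. Hence $\omega^k=\frac34(q_1+q_2)$ is optimal and $\zeta^k=\frac32$.

Subdivide via $x^k=q_3^{k+1}\in\operatorname{int}\Lambda_k$ and discard $q_3^k$. Then $r_k=2\cos t_k-1<1$. For fixed $t_k$, letting $t_{k+1}\downarrow0$ gives $x^k\to q_1+q_2$ and $\sigma_k\to1$. So the $t_k$ can be chosen with $\sigma_k>r_k\ge r_1>0$ for all $k$.

The feasible points $\frac34x^k$ can also be made as close to $\omega^k$ as we wish. Thus subdivision via approximate maximizers may fail, however quickly their errors decrease. □

**Definition 2.** A *radial segment* of $D$ is a segment $[0,z]\subset\partial D$ with $z\ne0$. □

A supporting hyperplane at $z/2$ contains such a segment. Hence $D$ has a radial segment if and only if some nonzero linear form is nonnegative on $D$ and vanishes at a nonzero point of $D$. There is none if $0\in\operatorname{int}D$, or if $D$ is a strictly convex body. A polytope other than $\{0\}$ has one exactly when $0\in\partial D$.

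**Theorem 11.** (i) *If $D$ has no radial segment, every generalized ω-sequence satisfies* (12).

(ii) *Suppose $n\ge3$ and $D$ has a radial segment. Let $N_1,N_2,\dots$ be positive integers. There are an ellipsoid $C$ with $D\subset\operatorname{int}C$, a cone $\Lambda_1$, and a generalized ω-sequence that consists of runs of $N_1,N_2,\dots$ steps with $\sigma_k>1$, consecutive runs being separated by $n-1$ steps. Neither $C$ nor $\Lambda_1$ depends on $N_2,N_3,\dots$.*

*Proof.* (i) Separate $D$ from $\{x\in\Lambda_k\mid c^kx>\zeta^k\}$. The closure of the latter set contains $\omega^k$ and each $\zeta^kq_j^k$. So we obtain a unit form $y^k$ and $\beta_k\ge0$ with

$$y^k\le\beta_k\ \text{ on }D,\qquad \zeta^ky^kq_j^k\ge\beta_k\ \text{ for all }j,\qquad y^k\omega^k=\beta_k .$$

Suppose $\inf\beta_k=0$. By compactness, there are a unit form $y\le0$ on $D$ and a point $z\in D$ with $yz=0$ and $c^1z\ge1$; here we used $c^1\omega^k\ge\zeta^k>1$. This gives a radial segment. Hence $\inf\beta_k>0$, and the forms $h^k=\zeta^ky^k/\beta_k$ are bounded.

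They satisfy $h^kQ_k\ge e$ and $h^k\omega^k=c^k\omega^k$, so $h^kq_j^k=1$ for $j\in J_k$. Since $i_k\in J_k$, Theorem 10 applies with $r_k=0$.

(ii) If $D$ lacks the extension property, Theorem 7 gives the result. So assume that it has the property. Take a nonzero form $y\ge0$ on $D$ whose kernel $H$ contains a nonzero point of $D$, and let $\bar x$ be a point of $D\cap H$ of largest norm. The form $x\mapsto\bar x^{\mathsf T}x/\|\bar x\|^2$ has maximum $1$ over $D\cap H$, attained only at $\bar x$. Since $\dim H\ge2$, its restriction to $H$ extends to a form $h\le1$ on $D$.

Linear changes of coordinates do not affect $\sigma_k$. Choose coordinates with $x_{n-1}=yx$, $x_n=hx$ and $\bar x=(0,\dots,0,1)$. Then

$$D\subset\{x\mid x_{n-1}\ge0,\ x_n\le1\},\tag{13}$$

and $\bar x$ is the only point of $D$ at which both inequalities are tight. In these coordinates, let $C$ be a ball about $0$ of radius $R\ge2$ containing $D$ in its interior.

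Let $p_1,\dots,p_{n-1}\in\mathbb R^{n-2}$ be unit vectors forming a regular simplex centered at $0$. For $\rho\ge4R$ and $0<a\le b\le1$, let $\Lambda(\rho,a,b)$ be the cone spanned by

$$u_j=(\rho p_j,-a,1)\quad(j=1,\dots,n-1),\qquad z=(0,b,1).$$

With $\bar u$ the average of the $u_j$, we have $\bar x=(b\bar u+az)/(a+b)$, so $\bar x$ is interior to the cone. The objective $c$ of (2) satisfies $cu_j=\|u_j\|/R\ge4$, a value independent of $j$, and $cz=\|z\|/R<1$. Therefore

$$cx=\zeta x_n-sx_{n-1},\qquad s>0,\qquad \zeta=c\bar x\ge2 .$$

By (13), $\bar x$ is the unique maximizer. Generalized ω-subdivision may thus use any nonzero point of this cone. We describe two moves.

*Move A.* Suppose $b\ge2a$. Subdivide via $z'=(0,b/2,1)$ and discard $z$, obtaining $\Lambda(\rho,a,b/2)$. The point $z'$ is a convex combination of $\bar u$ and $z$ with weight at least $1/3$ on $\bar u$, so $cz'\ge4/3$. Also $R/\|z'\|>3/2$. The relative gap of this step therefore exceeds $1$.

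*Move B.* Let $0<a'<a$, $\tau=(a-a')/(a+b)$ and $\rho'=(1-\tau)\rho$, and suppose $\rho'\ge4R$. We reach $\Lambda''=\Lambda(\rho',a',b)$ in $n-1$ steps, each replacing some $u_j$ by

$$u_j'=(1-\tau)u_j+\tau z=(\rho'p_j,-a',1).$$

To see that this is possible, let $\Lambda'$ be the current cone, and let $T\ne\emptyset$ index the $u_j$ not yet replaced. Let $c'$ and $c''$ be the objectives of $\Lambda'$ and $\Lambda''$. They agree at $z$ and at $u_j'$ for $j\notin T$. For $j\in T$, the strict triangle inequality gives $c'u_j'>c''u_j'$. Since $\bar x$ is interior to $\Lambda''\subset\Lambda'$,

$$\zeta(\Lambda')\ge c'\bar x>c''\bar x=\zeta(\Lambda'')\ge2 .$$

So a maximizer for $\Lambda'$ cannot lie in the common face spanned by $z$ and the $u_j'$, $j\notin T$. Its support therefore includes some $u_j$ with $j\in T$. It also includes $z$, by (13), because all other generators have $x_{n-1}<0$. Hence $u_j'$ is a permitted subdivision point, and we may discard $u_j$.

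Finally, put $b_1=1$, $b_{r+1}=2^{-N_r}b_r$, $a_r=2^{-r-1}b_{r+1}$ and $\rho_1=8R$. From $\Lambda(\rho_r,a_r,b_r)$, apply Move A $N_r$ times, and then Move B with $a'=a_{r+1}$. The parameter of the latter satisfies $\tau_r<a_r/b_{r+1}=2^{-r-1}$. Hence $\rho_r\ge8R(1-\sum_l\tau_l)\ge4R$ for every $r$, and all moves are allowed. □

Thus, for a polytope $D\ne\{0\}$ with $0\in\partial D$ and $n\ge3$, (3) always holds, but the steps with small gap can be arbitrarily sparse.

Theorem 10 also repairs the failure in Example 2. Suppose that, in place of an exact solution of (2), we obtain $\tilde\omega=Q\lambda\in D\cap\Lambda$, a form $h$ and a number $\tilde\zeta$ with

$$hQ\ge e,\qquad h\le\tilde\zeta\ \text{ on }D,\qquad \tilde\zeta\le e\lambda+\eta.\tag{14}$$

For a linear program, these are supplied by a primal–dual feasible pair with duality gap at most $\eta$. Use $\tilde\omega$ and $\tilde\zeta$ in Step 3. Deletion remains valid, since $\tilde\zeta\ge\zeta(\Lambda)$. Subdivide via

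$$x=\sum_{j:\ hq_j\le1+\sqrt\eta}\lambda_jq_j.\tag{15}$$

**Corollary 12.** *Suppose $0\in\operatorname{int}D$ and $\|x\|\le R$ on $C_{\gamma_0}$. If $0<\eta<(\Delta/(4R))^2$, the algorithm using* (14) *and* (15) *terminates with an ε-optimal solution.*

*Proof.* The origin is at distance at least $\Delta$ from $\partial C$, so $\Delta\le R$ and $\sqrt\eta<1/4$. By (14), $\sum_j\lambda_j(hq_j-1)\le\eta$. Hence the coefficients omitted in (15) sum to at most $\sqrt\eta$. For an undeleted cone with objective $c$, this gives

$$\|x-\tilde\omega\|\le R\sqrt\eta,\qquad cx>1-\eta-\sqrt\eta\ge1-2\sqrt\eta>0 .$$

In particular, $x\ne0$. Let $v=x/(cx)$. If $cx\ge1$, then $v$ is within $R\sqrt\eta$ of $\tilde\omega/(cx)$. If $cx<1$, then $\|v-x\|=(1-cx)\|v\|\le2R\sqrt\eta$. In both cases, $v$ is within $3R\sqrt\eta$ of $[0,\tilde\omega]$.

Suppose the algorithm does not terminate. The proof of Lemma 2, applied to the points $\tilde\omega$, gives a nested sequence with

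$$\|\operatorname{ext}(x^k)-v^k\|\ge\Delta-3R\sqrt\eta>R\sqrt\eta .$$

Its forms $h^k$ are bounded, because $h^k\le\zeta^1+\eta$ on the neighborhood $D$ of the origin. Moreover, $r_k\le\sqrt\eta$ by (15). This contradicts (11) and (5). □

## 6 Concluding remark

The two limit statements about generalized ω-subdivision rest on different properties of the constraint set. The limit inferior (3) needs only the existence of the extensions in Definition 1, with no control of their norms. The full limit (12) needs, in dimension at least three, the absence of radial segments.

Both conditions are necessary in the sense that the objective and the initial cone are arbitrary. A particular instance may behave well when they fail, and the cones constructed in Theorems 7 and 11 need not contain $D$, although the triangle of Example 1 does contain its disc. We have not determined the exact condition for one prescribed initial cone.
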